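# Hessian bounds for truncated aggregation in nonconvex nonlinear programming

Claude

*Autonomous unpublished manuscript*

The truncated aggregate homotopy method replaces $q$ constraints by one smooth function, whose Hessian blows up as the aggregation error tends to zero. We study how much can be gained by using $m$ aggregates. Suppose that at most $k\ge2$ constraints are within $\epsilon$ of being active, that the admissible error is $\delta\le\epsilon/200$, and that Hessians with respect to the constraint values are measured in the spectral norm. For $m<k$, the best Hessian bound has order $1/\delta$. For $m=k$, error zero is attainable with Hessians $O(\ln q/\epsilon)$, and order $\ln k/\epsilon$ is then necessary if $q\ge2k$. These bounds match when $q$ is polynomial in $k$. For every $m\ge k$ and all sufficiently large $q$, the optimal order is $\min\{1/\delta,\,k/(\epsilon\sqrt s)\}$, where $s=\min\{m-k+1,k\}$.

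**Keywords:** nonlinear programming; truncated aggregate function; aggregate homotopy method; lower bound; sorting network

**AMS Subject Classification:** 90C30; 90C26; 49J52; 05D10

## 1. Introduction

We are concerned with the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega=\{x\in R^n\mid g_j(x)\le0,\ j\in\mathbf q\},\tag{1}$$

where $\mathbf q=\{1,\dots,q\}$ is large. Write $\mathbf g=(g_1,\dots,g_q)$ and $g=\max_jg_j$.

In [6], problem (1) was treated by a combined homotopy with $n+q+1$ unknowns. In [14], this number was lowered to $n+2$ by means of the aggregate function $\theta t\ln\sum_j\exp(g_j(x)/\theta t)$, where $t$ is the homotopy parameter. In [13], Xiao, Xiong and Yu restricted the sum to

$$\mathbf q(x,\epsilon)=\{j\mid g(x)-g_j(x)\le\epsilon\},\qquad \epsilon=\theta t\ln\max\{(q-1)K,1\},$$

where $K$ depends on the iterate and the tolerances. Only the retained constraints are differentiated, so the method gains most when they are few.

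Truncation does not improve the Hessian. Suppose that two constraints are retained and their values are equal. As a function of the constraint values, the truncated aggregate then has error $\theta t\ln2$ and a Hessian of norm $1/(2\theta t)$. For fixed $K$ this norm has order $\ln q/\epsilon$, and it is inversely proportional to the error. We ask how far this can be improved by other aggregate functions, and by using several of them.

For $z\in R^q$, put $\bar z=\max_jz_j$ and $I(z)=\{j\mid z_j>-\epsilon\}$. We call the constraints in $I(\mathbf g(x))$ *nearly active*. At a feasible point they all belong to $\mathbf q(x,\epsilon)$. Let

$$Z=\{z\in R^q\mid \bar z\ge-\epsilon/2,\ |I(z)|\le k\}.$$

Functions $\phi_1,\dots,\phi_m\in C^2(R^q)$ are *aggregates with error $\delta$* if

$$\Big|\max_{1\le i\le m}\phi_i(z)-\bar z\Big|\le\delta\tag{2}$$

for all $z\in Z$. They are *exact* if $\delta=0$. A function $\phi$ is *truncated* if $\partial_j\phi(z)=0$ whenever $j\notin I(z)$. The gradient and Hessian of $\phi(\mathbf g(x))$ then involve derivatives of nearly active constraints only. Denote by $L^*=L^*(m,k,q,\epsilon,\delta)$ the infimum of $\max_i\sup_z\|\nabla^2\phi_i(z)\|$ over all aggregates with error $\delta$, with $\inf\emptyset=\infty$.

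In this paper we prove the following bounds, up to absolute constants, for $2\le k\le q$ and $0\le\delta\le\epsilon/200$. Here $s=\min\{m-k+1,k\}$.

| Range | Lower bound on $L^*$ | Upper bound on $L^*$ |
|---|---|---|
| $m<k$ | $1/\delta$ | $1/\delta$ |
| $m=k$, $q\ge2k$ | $\min\{1/\delta,\ \ln k/\epsilon\}$ | $\min\{1/\delta,\ \ln q/\epsilon\}$ |
| $m\ge k$, $q\ge q_0(m,k)$ | $\min\{1/\delta,\ k/(\epsilon\sqrt s)\}$ | $\min\{1/\delta,\ k/(\epsilon\sqrt s)\}$ |

Thus $k$ truncated aggregates remove the error altogether while keeping the order $\ln q/\epsilon$. For $k$ exact aggregates this order cannot be lowered when $2k\le q\le k^{O(1)}$. The lower bounds assume neither truncation, convexity nor symmetry.

The closest results on smoothing concern one convex function. In [11], Samakhoana and Grimmer determined the optimal smoothings of the maximum in the Euclidean norm. In [12], they sharpened the lower bounds showing that log-sum-exp is optimal up to a constant in the maximum norm. In [3], Averkov showed that a bounded set given by polynomial inequalities, at most $k$ of which are active at any of its points, can be given by $k+1$ polynomial inequalities. That result concerns the number of inequalities, whereas our subject is the size of their derivatives.

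We reduce the question to a continuous version of the memoryless worker–task assignment problem. For the discrete problem, Berger et al. [5] gave a polylogarithmic upper bound and a lower bound based on Ramsey's theorem, and Kuszmaul [7] gave a nearly logarithmic lower bound. Proposition 3.4 extends the Ramsey argument of [5]. Our two constructions adapt the use of sorting networks for renaming processes [2] and systematic sampling [9].

Section 2 contains the reduction. The bounds are proved in Section 3. Section 4 gives two examples, and Section 5 discusses what remains open.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $e_j$ is the $j$th unit vector, $\mathbf 1_S$ is the indicator vector of $S$, and $\mathbf 1=\mathbf 1_{\mathbf q}$. We set $1/0=\infty$. The letters $c,C$ denote positive absolute constants. We fix $\sigma\in C^\infty(R)$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$ and $\sigma'>0$ on $(0,1)$.

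## 2. Aggregates and separated assignments

Let $X$ be the set of vectors in $[0,1]^q$ with at most $k$ nonzero coordinates. A coordinate $u_j$ measures how close constraint $j$ is to being active.

**Definition 2.1** An *assignment with separation* $\gamma>0$ is a family of maps
$$\nu_u:\{j\mid u_j=1\}\to\{1,\dots,m\},\qquad u\in X,$$
such that $\nu_u(j)=\nu_v(l)$ with $j\ne l$ implies $\|u-v\|\ge\gamma$.

Taking $u=v$ shows that every $\nu_u$ is injective. Hence no assignment exists if $m<k\le q$.

Any $u,v\in X$ are joined in $X$ by the two segments through their componentwise minimum. We call this the *lower path*. Its length is at most $\sqrt2\|u-v\|$.

We first need one truncated smoothing of $\hat z=\max\{\bar z,-\epsilon/2\}$. It has the form of the certainty equivalent in [4].

**Proposition 2.2** *For $0<\rho\le\epsilon/4$, there is a truncated $\mu\in C^\infty(R^q)$ with*
$$\hat z-\rho\le\mu(z)\le\hat z,\qquad\|\nabla\mu\|\le1,\qquad\|\nabla^2\mu\|\le C/\rho.$$

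*Proof* Put $z_0=-\epsilon/2$, and define $\alpha=\alpha(z)$ by
$$\sum_{j=0}^qp_j=1,\qquad p_j=2\sigma(a_j),\qquad a_j=(z_j-\alpha)/\rho.$$
The sum is nonincreasing in $\alpha$ and runs from $2(q+1)$ to $0$. At a solution all $a_j<1$ and some $a_j>0$, so its derivative is negative. Hence $\alpha$ is unique and smooth, and $\alpha>\hat z-\rho$.

Let $\psi(a)=2\int_0^a\sigma$ and $\mu=\alpha+\rho\sum_{j=0}^q\psi(a_j)$. Since $0\le\psi(a_j)\le a_jp_j$, we have $\alpha\le\mu\le\sum_jp_jz_j\le\hat z$.

Differentiation gives $\partial_j\mu=p_j$. Thus $\|\nabla\mu\|\le1$, and $\partial_j\mu=0$ if $z_j\le-\epsilon$. With $d_j=2\sigma'(a_j)$, the matrix $\rho\nabla^2\mu$ is a principal submatrix of $\operatorname{diag}(d)-dd^{\mathrm T}/\sum_jd_j$, which lies between $0$ and $\operatorname{diag}(d)$. ■

**Proposition 2.3** *Suppose that there is an assignment with separation $\gamma\le1$. Then there are exact truncated aggregates $\phi_1,\dots,\phi_m\in C^\infty(R^q)$ such that, on $R^q$,*
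$$\hat z-\epsilon/2\le\phi_i(z)\le\hat z,\qquad\|\nabla\phi_i\|\le C,\qquad\|\nabla^2\phi_i\|\le\frac C{\epsilon\gamma}.\tag{3}$$
*If $z\in Z$ and $z_j=\bar z$, then some $i$ satisfies $\phi_i(z)=z_j$ and $\nabla\phi_i(z)=e_j$.*

*Proof* We use the regularization of Lasry and Lions [8], followed by mollification, in this form: for a bounded $1$-Lipschitz $F$ on $R^q$ and $\lambda>0$, there is $\tilde F\in C^\infty$ with $|\tilde F-F|\le\lambda$, $\|\nabla\tilde F\|\le1$ and $\|\nabla^2\tilde F\|\le C/\lambda$. The constant does not depend on $q$.

Let $E_{ij}=\{u\in X\mid u_j=1,\ \nu_u(j)=i\}$. If this set is empty, put $w_{ij}=0$. Otherwise take $F=\min\{1,\operatorname{dist}(\cdot,E_{ij})\}$ and $\lambda=\gamma/8$, and put $w_{ij}=\sigma(2-8\tilde F/\gamma)$. Then $w_{ij}=1$ on $E_{ij}$, and $w_{ij}=0$ at distance at least $3\gamma/8$ from it. For fixed $i$, the supports of $w_{i1},\dots,w_{iq}$ are therefore disjoint.

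Set $\rho=\epsilon\gamma/4$ and take $\mu$ from Proposition 2.2. Define
$$\chi_j(z)=\sigma(2+2z_j/\epsilon),\qquad W_{ij}=w_{ij}\circ\chi,\qquad\zeta_j=(z_j-\mu)\,\sigma\Big(1+\frac{z_j-\mu}\rho\Big),$$
$$\phi_i=\mu+\sum_{j\in\mathbf q}W_{ij}\zeta_j.$$
Since $\mu-\rho\ge-\epsilon$, the function $\zeta_j$ vanishes when $z_j\le-\epsilon$. As $\mu$ and the $\chi_j$ are truncated, so is $\phi_i$.

Each $\chi_j$ depends on $z_j$ alone, so the chain rule gives $\|\nabla W_{ij}\|\le C/\rho$ and $\|\nabla^2W_{ij}\|\le C/\rho^2$. From $z_j-\mu\le\rho$ we obtain
$$-\rho\le\zeta_j\le\hat z-\mu\le\rho,\qquad\|\nabla\zeta_j\|\le C,\qquad\|\nabla^2\zeta_j\|\le C/\rho.$$
Near any point, at most one term of the sum defining $\phi_i$ is nonzero. This proves (3).

Finally, let $z\in Z$ and $z_j=\bar z$. Then $u=\chi(z)\in X$ and $u_j=1$. For $i=\nu_u(j)$, the function $W_{ij}$ attains its maximum $1$ at $z$. Also $z_j\ge\mu(z)$. Hence $\phi_i(z)=z_j$ and $\nabla\phi_i(z)=e_j$. Together with (3), this gives exactness. ■

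The converse uses only the compact set
$$Y=\{z\mid\|z-z(u)\|\le\epsilon/4\text{ for some }u\in X\},\qquad z(u)=\epsilon\big(u-\tfrac54\mathbf 1\big).$$
Every $z\in Y$ satisfies $\bar z\le0$ and $|I(z)|\le k$.

**Proposition 2.4** *Let $0\le\delta\le\epsilon/200$ and $L>0$, with $L\delta\le1/320$. Suppose that $\phi_1,\dots,\phi_m\in C^2(R^q)$ satisfy $\|\nabla^2\phi_i\|\le L$ on $Y$, and satisfy (2) at all $z\in Y$ with $\bar z\ge-\epsilon/4$. Then there is an assignment with separation $1/(2L\epsilon)$.*

*Proof* If $\delta=0$, replace it by a sufficiently small positive number. Let $u\in X$ and $u_j=1$. Put $b=16\delta$ and $y=z(u)+2be_j$. The ball of radius $b$ about $y$ lies in $Y$, because $3b\le\epsilon/4$. On this ball the $j$th coordinate is maximal and exceeds $-\epsilon/4$.

Choose $i$ with $\phi_i(y)\ge y_j-\delta$, and set $\nu_u(j)=i$. For each unit vector $d$ we have $\phi_i(y+bd)\le y_j+bd_j+\delta$. Taylor's formula yields
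$$b\,d^{\mathrm T}(\nabla\phi_i(y)-e_j)\le2\delta+Lb^2/2.$$
Consequently,
$$\|\nabla\phi_i(z(u))-e_j\|\le\frac{2\delta}b+\frac{Lb}2+2Lb=\frac18+40L\delta\le\frac14.$$
Suppose that $\nu_u(j)=\nu_v(l)=i$ with $j\ne l$. Integrating $\nabla^2\phi_i$ along the image of the lower path gives $\sqrt2-\frac12\le\sqrt2L\epsilon\|u-v\|$. The claim follows. ■

Both lower bounds for assignments will use the fact that few values can change in one short step.

**Proposition 2.5** *Let $\nu$ have separation $\gamma$, let $u,v\in X$ satisfy $\|u-v\|\ge\gamma$, and put $P=\{j\mid u_j=v_j=1\}$. Then*
$$|\{j\in P\mid\nu_u(j)\ne\nu_v(j)\}|\le3(m-|P|)\|u-v\|/\gamma.$$

*Proof* The coordinates in $P$ equal $1$ along the lower path. Divide this path into $\lfloor\sqrt2\|u-v\|/\gamma\rfloor+1\le3\|u-v\|/\gamma$ pieces, each shorter than $\gamma$. Let $w,w'$ be the ends of a piece. If $j\in P$ and $\nu_{w'}(j)\ne\nu_w(j)$, then separation gives $\nu_{w'}(j)\notin\nu_w(P)$. By injectivity there are at most $m-|P|$ such $j$. Now sum over the pieces. ■

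## 3. Hessian bounds for truncated aggregation

We begin with the logarithmic bounds. A *sorting network* of depth $R$ on $q$ wires is a sequence of $R$ layers, each consisting of disjoint ordered pairs $(a,b)$ of wires. A layer puts the larger value of each pair on $a$ and the smaller on $b$. After the last layer, every input must be in nonincreasing order. By [1], such networks exist with $R\le C\ln q$ for all $q\ge2$.

**Proposition 3.1** *If there is a sorting network of depth $R$ on $q$ wires, then for $m\ge k$ there is an assignment with separation $1/(R+1)$.*

*Proof* Let $u^r$ be the vector obtained from $u$ after $r$ layers. Maxima and minima are nonexpansive in the maximum norm, so $|u^r_a-v^r_a|\le\|u-v\|$ for all $a$ and $r$. Put $\tau_r=1-r/(R+1)$.

Given $u\in X$ with $u_j=1$, place a marker on wire $j$. In layer $r$, the marker moves if and only if it is on the wire $b$ of a pair $(a,b)$ and $u_a^{r-1}<\tau_r$. In that case it moves to $a$. Let $\nu_u(j)$ be its final wire.

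After layer $r$, the marked wire carries a value at least $\tau_r$. Indeed, this value can decrease only when the marker stays on a wire $b$, and then, by induction and the rule, both inputs of the pair are at least $\tau_r$. Since $\tau_R>0$ and $u^R$ is sorted, $\nu_u(j)\le k$.

Suppose that $\nu_u(j)=\nu_v(l)$ with $j\ne l$. Let $r$ be the first layer after which the two markers occupy the same wire. One of them, say that of $v$, has just moved from $b$ to $a$, while the other was already on $a$. Therefore $v_a^{r-1}<\tau_r$ and $u_a^{r-1}\ge\tau_{r-1}$, which gives $\|u-v\|>1/(R+1)$. ■

The next proof finds a definite loss in the triangle inequality at each dyadic scale and adds up these losses, a strategy familiar from the theory of metric embeddings.

**Proposition 3.2** *Let $q\ge2k$ and $1\le s=m-k+1\le k/2$. The separation $\gamma$ of any assignment satisfies*
$$\frac1\gamma\ge\frac{\lfloor\log_2(k/s)\rfloor}{480\sqrt s}.$$

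*Proof* For a $k$-subset $S$ of $\mathbf q$, put $F_i(S)=j$ if $\nu_{\mathbf 1_S}(j)=i$, and $F_i(S)=0$ if there is no such $j$. Let $N(d)$ be the average of $|\{i\mid F_i(S)\ne F_i(S')\}|$ over all pairs of $k$-sets with $|S\setminus S'|=d$. We claim that
$$2N(d)-N(2d)\ge d/12\qquad(s\le d\le k/2).\tag{4}$$

Choose uniformly at random disjoint subsets $B_0,B_1,\dots,B_4$ of $\mathbf q$, with $|B_0|=k-2d$ and the other four of size $d$. This is possible because $k+2d\le q$. To each edge $e=\{a,b\}$ of the complete graph on $\{1,2,3,4\}$, attach the $k$-set $S_e=B_0\cup B_a\cup B_b$. Each index $i$ colours the six edges, by $c_i(e)=F_i(S_e)$.

There are three pairs $\{e,e'\}$ of disjoint edges, and for each pair there are four other edges $e''$. For each of these twelve choices, consider the nonnegative integer
$$[c_i(e)\ne c_i(e'')]+[c_i(e'')\ne c_i(e')]-[c_i(e)\ne c_i(e')],\tag{5}$$
where $[\cdot]$ is $1$ for a true statement and $0$ otherwise. The sum of (5) over all $i$ and all twelve choices has expectation $12(2N(d)-N(2d))$.

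Call $i$ *tight* if its twelve numbers (5) all vanish. Then every colour used by $c_i$ occurs on every pair of disjoint edges. So either $c_i$ is constant, or it has two colour classes, each consisting of three pairwise adjacent edges. In the latter case the classes are a star and the complementary triangle. Thus every tight $i$ has a monochromatic triangle, and we fix one.

The three sets $S_e$ of a triangle intersect in $B_0$, so its colour belongs to $B_0\cup\{0\}$. Any two triangles share an edge, and on one edge a nonzero colour is used by only one index. Hence each element of $B_0$ is the triangle colour of at most one tight index. On each edge exactly $m-k$ indices use the colour $0$, so at most $6(m-k)/3$ indices have a triangle of colour $0$. The number of indices that are not tight is therefore at least
$$m-(k-2d)-2(m-k)=2d-(s-1)\ge d.$$
Each of them contributes at least $1$ to the sum. This proves (4).

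Let $r=\lfloor\log_2(k/s)\rfloor$. Divide (4) by $2d$ and sum over $d=s,2s,\dots,2^{r-1}s$. The sum telescopes and gives
$$N(s)/s\ge r/24.\tag{6}$$

It remains to bound $N(s)$ from above. Since $q>m$, there are $j\ne l$ with $\nu_{e_j}(j)=\nu_{e_l}(l)$, so $\gamma\le\sqrt2$. Let $|S\setminus S'|=s$. Then $\|\mathbf 1_S-\mathbf 1_{S'}\|=\sqrt{2s}\ge\gamma$ and $m-|S\cap S'|\le2s$. By Proposition 2.5, at most $6s\sqrt{2s}/\gamma$ elements of $S\cap S'$ change their assigned index. Each of them affects two of the values $F_i$, and the elements of the symmetric difference affect at most $2s$ more. Hence
$$N(s)/s\le12\sqrt{2s}/\gamma+2\le14\sqrt{2s}/\gamma\le20\sqrt s/\gamma.$$
Comparison with (6) completes the proof. ■

*Remark 1* For $m=k$, the largest number of values $F_i$ changed by exchanging one element of $S$ is the switching cost of [5], for sets of $k$ tasks out of $q$. The proof of (6) uses only injectivity, so this cost is always at least $\lfloor\log_2k\rfloor/24$ when $q\ge2k$. Propositions 2.5 and 3.1 give cost $O(\ln q)$, compared with $O(\ln k\ln q)$ in [5].

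We turn to bounds that do not depend on $q$. In the next two propositions, $m\ge k\ge2$ and $s=\min\{m-k+1,k\}$.

**Proposition 3.3** *For every $q$ there is an assignment with separation $\sqrt s/(8k)$.*

*Proof* Leaving some indices unused, we may assume $m+1=k+s\le2k$. For $u\in X$, define
$$p_j=1-(1-u_j)^2,\qquad U_j=\sum_{l\le j}p_l,\qquad M=U_q,\qquad D=k-M,\qquad h=\frac12\Big(1-\frac M{m+1}\Big).$$
Then
$$D\ge\sum_{j:\,u_j>0}(1-u_j)^2,\qquad h=\frac{s+D}{2(m+1)}\ge\frac{s+D}{4k}.\tag{7}$$
If $u_j=1$, the interval $[U_{j-1}+h,U_j-h]$ lies in $(0,M)$ and has length $M/(m+1)$. It therefore contains $iM/(m+1)$ for some $i\in\{1,\dots,m\}$. Let $\nu_u(j)$ be such an $i$.

Suppose that $\nu_u(j)=\nu_v(l)=i$ with $j<l$. The quantity $U_j-iM/(m+1)$ is at least $h(u)$ at $u$ and at most $-h(v)$ at $v$. It is a linear form in $p$ with coefficients in $[-1,1]$. Thus
$$h(u)+h(v)\le\sum_a|p_a(u)-p_a(v)|.\tag{8}$$
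If $u_a>v_a$, then $u_a>0$ and $p_a(u)-p_a(v)=2(1-u_a)(u_a-v_a)+(u_a-v_a)^2$. The case $v_a>u_a$ is symmetric. Put $d=\|u-v\|$. By (7) and the Cauchy–Schwarz inequality, the right side of (8) is at most
$$2d\sqrt{D(u)}+2d\sqrt{D(v)}+d^2.$$
If $d<\sqrt s/(8k)$, then $2d\sqrt D\le(s+D)/(8k)\le h/2$ at both points, and $d^2<h(u)/2$. This contradicts (8). ■

**Proposition 3.4** *There is $q_0(m,k)$ such that, for $q\ge q_0(m,k)$, the separation $\gamma$ of any assignment satisfies $1/\gamma\ge k/(57\sqrt s)$.*

*Proof* Let $r=\max\{1,\lfloor s/3\rfloor\}$. Then $s/5\le r\le k/2$ and $2r\le s+1$. Put
$$b_a=\min\{1,\ a/r,\ (k-a)/r\},\qquad a=0,\dots,k.$$
For $A=\{j_1<\dots<j_{k-1}\}$, let $u^A\in X$ have coordinate $b_a$ at $j_a$ and zeros elsewhere. Colour $A$ by the tuple $(\nu_{u^A}(j_a))_{r\le a\le k-r}$. There are at most $m^k$ colours.

By Ramsey's theorem [10], if $q$ is large enough in terms of $m$ and $k$, there is a set $\{j_1<\dots<j_k\}$ whose $(k-1)$-subsets all have the same colour. Let $u$ and $v$ be the vectors belonging to $\{j_1,\dots,j_{k-1}\}$ and $\{j_2,\dots,j_k\}$. Then
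$$\|u-v\|=\sqrt{2/r}\le\sqrt{10/s},\qquad\nu_v(j_{a+1})=\nu_u(j_a)\quad(r\le a\le k-r).$$
Taking $a=r$ gives $\gamma\le\|u-v\|$. This proves the claim if $s=k$ or $k=2$.

Otherwise $s=m-k+1$ and $r\le k/3$. The set $P$ of Proposition 2.5 is $\{j_a\mid r<a\le k-r\}$, so $|P|\ge k/3$ and $m-|P|=s-1+2r\le2s$. Every $j_a\in P$ has $\nu_v(j_a)=\nu_u(j_{a-1})\ne\nu_u(j_a)$. Hence $k/3\le6s\sqrt{10/s}/\gamma$, and the claim follows from $18\sqrt{10}<57$. ■

We can now prove the main result.

**Theorem 3.5** *Let $2\le k\le q$, $m\ge1$, $\epsilon>0$ and $0\le\delta\le\epsilon/200$.*

(i) *If $m<k$, then $c/\delta\le L^*\le C/\delta$.*

(ii) *If $m=k$ and $q\ge2k$, then*
$$c\min\Big\{\frac1\delta,\frac{\ln k}\epsilon\Big\}\le L^*\le C\min\Big\{\frac1\delta,\frac{\ln q}\epsilon\Big\}.$$

(iii) *If $m\ge k$, $s=\min\{m-k+1,k\}$ and $q\ge q_0(m,k)$, then*
$$c\min\Big\{\frac1\delta,\frac k{\epsilon\sqrt s}\Big\}\le L^*\le C\min\Big\{\frac1\delta,\frac k{\epsilon\sqrt s}\Big\}.$$

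*The upper bounds in (ii) and (iii) hold for all $m\ge k$ and $q\ge k$. All the finite upper bounds are achieved by truncated $C^\infty$ aggregates.*

*Proof* For $\delta>0$, taking every $\phi_i$ equal to the function $\mu$ of Proposition 2.2 with $\rho=\delta$ gives $L^*\le C/\delta$. The other upper bounds follow from Proposition 2.3, applied to the assignments of Propositions 3.1 and 3.3.

Conversely, let $L>0$ be a finite Hessian bound for some aggregates with error $\delta$. By Proposition 2.4, either $L>1/(320\delta)$ or there is an assignment with $1/\gamma=2L\epsilon$. In case (i) no assignment exists. In case (ii) apply Proposition 3.2 with $s=1$, and in case (iii) apply Proposition 3.4. ■

To return to problem (1), we recall the assumptions of [13]. Here $\Omega^0=\{x\mid g(x)<0\}$.

- $(C_1)$ The functions $f$ and $g_j$ are of class $C^3$.
- $(C_2)$ The set $\Omega^0$ is bounded and not empty.
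- $(C_3^*)$ At each boundary point, the active gradients are positively independent.
- $(C_4)$ Some closed $\hat\Omega\subset\Omega^0$ with nonempty interior contains no point $x+d$, where $x\in\partial\Omega$ and $d$ is a nontrivial nonnegative combination of the gradients active at $x$.

**Corollary 3.6** *Suppose that $(C_1)$ holds, that $2\le k\le q$, and that at most $k$ constraints are nearly active wherever $g(x)\le\epsilon/2$. Then there are $C^3$ functions $G_i=\phi_i\circ\mathbf g$, $i=1,\dots,k$, with $\phi_i$ truncated, such that $\Omega=\{x\mid G_i(x)\le0,\ i=1,\dots,k\}$ and*
$$\|\nabla^2G_i(x)\|\le C\Big(\frac{\ln q}\epsilon B_1(x)^2+\sqrt k\,B_2(x)\Big),\qquad x\in\Omega.$$
*Here $B_1(x)$ is the norm of the Jacobian of the nearly active constraints, and $B_2(x)$ is the largest norm of their Hessians. Replacing the $g_j$ by the $G_i$ preserves the Karush–Kuhn–Tucker points and each of $(C_2)$, $(C_3^*)$ and $(C_4)$.*

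*Proof* Take the aggregates given by Propositions 2.3 and 3.1. By (3) and exactness, $\max_iG_i$ has the same sign as $g$ everywhere. The Hessian bound follows from the chain rule, since on $\Omega$ the vector $\nabla\phi_i$ has at most $k$ nonzero entries and norm at most $C$.

Let $g(x)=0$ and $z=\mathbf g(x)$. If $G_i(x)=0$, then $\phi_i$ touches the maximum function from below at $z$. So $\nabla\phi_i(z)$ is a convex combination of the $e_j$ with $z_j=0$. By Proposition 2.3, each such $e_j$ occurs as $\nabla\phi_i(z)$ for an active $G_i$. The active gradients of the two systems therefore have the same convex hull, which gives the remaining assertions. ■

For the constraints $G_i$, the combined homotopy of [6] has $n+k+1$ unknowns. It has no smoothing parameter and no truncation error, and its constraint Hessians do not depend on $t$.

## 4. Examples

The first example shows that the logarithmic lower bound occurs under the assumptions of [13], even if the aggregates are arbitrary functions of $x$ designed for the given problem.

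*Example 4.1* Let $k\ge4$ and $n=2k$. Take any smooth $f$ and the constraints
$$g_j(x)=x_j-\tfrac54\quad(j=1,\dots,n),\qquad g_0(x)=4\sum_{j=1}^n\sigma(4x_j-1)+\frac{\|x\|^2}k-4k-3.$$
The feasible set is compact and $0\in\Omega^0$. Every active constraint satisfies $x^{\mathrm T}\nabla g_j(x)>0$, which gives $(C_3^*)$. By compactness, $(x-\hat x)^{\mathrm T}\nabla g_j(x)>0$ for all active constraints and all $\hat x$ in a small closed ball $\hat\Omega$ about $0$. So $\hat x-x$ is never a nontrivial nonnegative combination of active gradients, and $(C_4)$ holds.

If $k+1$ coordinates exceed $1/2$, then $g_0>1$. Hence Corollary 3.6 applies with $\epsilon=3/4$ and with $k+1$ in place of $k$.

Let $V$ be the set of points within distance $1/4$ of $X\subset R^n$. On $V$ we have $g_j\le0$ for $j\ge1$, and $g_0\le\frac{25}{16}-3<-1$. Thus $V\subset\Omega$, and the nearly active constraints on $V$ are affine with orthonormal gradients. The $k+1$ functions of the corollary satisfy $\max_iG_i=g$ wherever $-1/4\le g\le0$, and their Hessians are $O(\ln k)$ on $V$.

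Now let $G_1,\dots,G_{k+1}\in C^2(R^n)$ be arbitrary, with $|\max_iG_i-g|\le\delta\le1/200$ wherever $-1/4\le g\le0$. Apply Proposition 2.4 to $\phi_i(z)=G_i(z+\frac54\mathbf 1)$ with $\epsilon=1$ and $q=n$, and then Proposition 3.2 with $s=2$. We obtain
$$\max_i\max_{x\in V}\|\nabla^2G_i(x)\|\ge c\min\{1/\delta,\ \ln k\}.$$

The second example shows that the improvement over $1/\delta$ requires nonconvex aggregates.

*Example 4.2* Split the constraints into $m<q$ blocks and apply log-sum-exp to each block. More generally, let $\phi_1,\dots,\phi_m$ be any convex aggregates with $m<q$, $k\ge2$, error $0<\delta\le\epsilon/200$ and Hessian bound $L$. We show that $L\ge1/(16\delta)$.

Put $y^j=\epsilon(e_j-\mathbf 1)\in Z$. Since $m<q$, there are $i$ and $j\ne l$ with $\phi_i(y^j)\ge-\delta$ and $\phi_i(y^l)\ge-\delta$. For $|\tau|\le8\delta$, let $z^\tau$ have coordinates $\tau$ at $j$, $-\tau$ at $l$, and $-\epsilon$ elsewhere. The point $2y^j-z^\tau$ lies in $Z$ and has largest coordinate $-\tau$. By convexity,
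$$\phi_i(z^\tau)\ge2\phi_i(y^j)-\phi_i(2y^j-z^\tau)\ge\tau-3\delta.$$
Using $y^l$ gives $\phi_i(z^\tau)\ge-\tau-3\delta$. Since $\phi_i(z^0)\le\delta$,
$$8\delta\le\phi_i(z^{8\delta})+\phi_i(z^{-8\delta})-2\phi_i(z^0)\le128L\delta^2,$$
as claimed.

## 5. Concluding remarks

When up to $k$ constraints can be nearly active, the inverse relation between error and Hessian seen in the truncated aggregate method holds for any fewer than $k$ aggregates, and for any fewer than $q$ convex ones. With $k$ nonconvex aggregates the error can be zero. The optimal Hessian bound then has order $\ln q/\epsilon$ for $2k\le q\le k^{O(1)}$, and order $k/\epsilon$ for sufficiently large $q$. In the latter regime, doubling the number of aggregates lowers the order to $\sqrt k/\epsilon$, and no larger fixed number lowers it further.

The threshold $q_0$ comes from Ramsey's theorem and is very large. We have not determined $L^*$ for $m=k$ when $q$ lies between the two regimes, nor for general $m>k$ with moderate $q$.

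The upper bounds are existence results, and we make no claim about the cost of evaluating the regularization in Proposition 2.3. The bounds concern the Hessians of a fixed system of aggregates. They do not control the inverse of the homotopy Jacobian, and they do not restrict methods that switch between working sets.
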